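# Exit Incentives for Polluting Firms: a Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Pang and Tan study a regulator who offers one compensation process to $N$ polluting firms, when production is a geometric Brownian motion and damages are a power of production. We give a short and self-contained solution of this problem, under their assumptions on the parameters and with firms free never to exit. Comparing neighbouring firms bounds the payments, and one application of Hölder's inequality replaces all exit times by hitting times. Their theorem turns out to need two corrections. Their thresholds may fail to increase when $N\ge3$, and some firms must then exit together. Their payment process is optimal only when its penalty parameter reaches an explicit level. We solve the problem in all cases, and recover their thresholds and value function whenever those thresholds are ordered.

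**Keywords:** exit contracts, optimal stopping, screening, ironing, pollution control.

**AMS:** 60G40, 91B03, 91B41.

## 1 Introduction

The owner of a profitable oil field or coal plant will close it voluntarily only against a payment. When the same offer has to be made to every producer, its design is delicate. A sum large enough to buy out a very profitable firm tomorrow gives a less profitable firm a reason to stay today.

Aïd, Pang and Tan (2025), hereafter APT, model this trade-off in continuous time. Their main result, Theorem 2.1, gives exit thresholds, a payment process and the regulator's value in closed form. Its proof first passes to a multiple stopping problem, by an infinite-horizon extension of a result of He, Tan and Zou (2023) which rests on the representation theorem of Bank and El Karoui (2004). It then solves a free boundary problem with viscosity solutions and smooth fit, proves a verification theorem, and runs a backward induction over the firms.

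The present paper replaces these steps by two short lemmas, which use only Itô's formula, optional sampling and Hölder's inequality. The regulator's payoff is bounded in terms of two numbers per firm: the production it gives up and the damage it causes. Any exit time can be replaced by a hitting time which gives up the same production and causes no more damage. What remains is to minimise a sum of power functions, and to check that the bound is attained.

**Results.** Theorem 2.1 of APT cannot be proved exactly as printed, because two of its assertions are false in general.

- The thresholds need not increase when $N\ge3$. When they are out of order, the printed value is too large for small initial production.
- The printed payment process is said to be optimal for every penalty $\epsilon>0$. Unless all firms exit together, a small penalty makes some firm postpone its exit.

We prove a corrected theorem, for every $N$, every initial condition and all the parameters allowed by APT. When their thresholds are ordered, it gives their exit times, their payments at exit and their value function, and it determines exactly which $\epsilon$ work in their payment process. The thresholds are ordered for $N\le2$ and for the family of markets in their numerical study. For every $\epsilon>0$ we also give an amended process which is optimal. We do not discuss their game between two countries.

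**Related literature.** The model and the formulas of the ordered case are due to APT, and we know of no other proof of their theorem. Our process $Y^*$ has the form of the contracts of He, Tan and Zou (2023, (2.13)), who also mention, in their Remark 2.9, that the reduction to multiple stopping can be proved directly. Comparing neighbouring types, and "ironing" a solution which is not monotone, are classical methods in screening; see Mussa and Rosen (1978), Myerson (1981) and Baron and Myerson (1982). Screening of stopping decisions is studied by Grenadier and Wang (2005) and Kruse and Strack (2015). The use of a power martingale in place of a free boundary problem follows Beibel and Lerche (1997). Our contribution is to combine these ideas into a direct proof, and to correct the statement.

**Roadmap.** Section 2 recalls the model, states the theorem and illustrates the corrections with two and three firms. Section 3 concludes. The Appendix contains the complete proof.

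## 2 The case of a single market

### 2.1 Model

Total production follows
$$
dX_t=\mu X_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x_0>0,
$$
where $W$ is a Brownian motion with its usual filtration. Firm $i$ has market share $\lambda_i$ and unit profit $\pi_i$, with
$$
\lambda_i>0,\qquad \sum_{i=1}^N\lambda_i=1,\qquad 0<\pi_1<\dots<\pi_N. \tag{2.1}
$$
Producing at rate $x$ causes damages $\ell x^\gamma$, and the discount rate is $\rho$. As in APT,
$$
\sigma,\ell>0,\qquad \mu>\tfrac12\sigma^2,\qquad \gamma\ge2,\qquad \mu<\rho<\gamma\mu+\tfrac12\sigma^2\gamma(\gamma-1). \tag{2.2}
$$
Let $\psi(p):=p\mu+\frac12\sigma^2p(p-1)-\rho$. Then $a:=1/\psi(\gamma)$ and $b:=-1/\psi(1)$ are positive, and the positive root $m$ of $\psi$ lies in $(1,\gamma)$. We set $\pi_0:=0$ and
$$
c_i:=b\pi_i,\qquad \tilde\lambda_i:=\sum_{j\le i}\lambda_j,\qquad \bar\pi_i:=\sum_{j\ge i}\lambda_j\pi_j .
$$

Stopping times take values in $[0,\infty]$, and discounted quantities are set to zero at time $\infty$. Let $\mathcal T$ be the set of stopping times $\tau$ such that
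$$
\mathbb E\big[e^{-\rho\tau}X_\tau^\gamma\log^+(e^{-\rho\tau}X_\tau^\gamma)\big]<\infty .
$$
This set is stable under minimum and maximum. It contains $\infty$ and every stopping time up to which $X$ is bounded by a constant. The proof of the theorem uses nothing else about $\mathcal T$.

A *payment process* is a progressively measurable process $Y$ such that $e^{-\rho\tau}Y_\tau$ is integrable for each $\tau\in\mathcal T$. A *best response* of firm $i$ is a maximiser over $\mathcal T$ of
$$
\lambda_i\,\mathbb E\Big[\int_0^\tau e^{-\rho t}\pi_iX_t\,dt+e^{-\rho\tau}Y_\tau\Big]. \tag{2.3}
$$
Given $Y$ and best responses $\tau_1,\dots,\tau_N$, the regulator obtains
$$
J:=\mathbb E\Big[\int_0^\infty e^{-\rho t}\Big(\sum_i\lambda_i\pi_iX_t\mathbf 1_{\{t\le\tau_i\}}-\ell\Big(\sum_i\lambda_iX_t\mathbf 1_{\{t\le\tau_i\}}\Big)^\gamma\Big)dt-\sum_i\lambda_ie^{-\rho\tau_i}Y_{\tau_i}\Big]. \tag{2.4}
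$$
The value $v(x_0)$ is the supremum of $J$ over all payment processes and best responses, and $Y$ is *optimal* if it attains this value. We shall attain it with the smallest best responses. The value is therefore the same if indifferent firms always choose the earliest exit, as in He, Tan and Zou (2023).

The right never to exit, without payment, is the participation constraint which APT leave implicit. Some such constraint is needed. Otherwise the regulator could subtract $Ke^{\rho t}$ from $Y_t$, with $K$ arbitrarily large, and no firm would change its decision.

### 2.2 Main result

Define the positive constants
$$
A_i:=2\lambda_i\pi_i+\tilde\lambda_{i-1}(\pi_i-\pi_{i-1}),\qquad
B_i:=\ell\big((1-\tilde\lambda_{i-1})^\gamma-(1-\tilde\lambda_i)^\gamma\big),\qquad
\kappa:=\frac{b(m-1)}{a(\gamma-m)}.
$$
Put $s_k:=B_1+\dots+B_k$. Let $\Gamma$ be the function whose graph is the lower boundary of the convex hull of the points $(s_k,A_1+\dots+A_k)$, $0\le k\le N$. It is increasing, convex and piecewise affine, and its endpoints and corners are among these points. With $A_i^*:=\Gamma(s_i)-\Gamma(s_{i-1})$, set
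$$
\hat x_i:=\Big(\kappa\frac{A_i}{B_i}\Big)^{\frac1{\gamma-1}},\qquad
x_i^*:=\Big(\kappa\frac{A_i^*}{B_i}\Big)^{\frac1{\gamma-1}}. \tag{2.5}
$$
The $\hat x_i$ are the thresholds of APT. A reader interested only in the case where they are ordered may ignore $\Gamma$ and take $A_i^*=A_i$.

Next, let
$$
z_i:=\max(x_0,x_i^*),\qquad \hat\tau_i:=\inf\{t\ge0:X_t\ge x_i^*\},\qquad \hat\tau_0:=0,
$$
and, for $0\le i\le N$,
$$
d_i:=\sum_{j>i}(c_j-c_{j-1})z_j^{1-m},\qquad h_i(x):=c_ix+d_ix^m .
$$
Observe that
$$
h_i(x)-h_{i-1}(x)=(c_i-c_{i-1})\,x\,\big(1-(x/z_i)^{m-1}\big). \tag{2.6}
$$

For $\epsilon>0$, the payment process of APT, written with the thresholds $x_i^*$, is
$$
\widehat Y^\epsilon_t:=
\begin{cases}
h_i(X_t)-\epsilon&\text{if }\hat\tau_{i-1}<t<\hat\tau_i,\quad 1\le i\le N,\\
h_i(X_t)&\text{if }t=\hat\tau_i,\quad 1\le i\le N,\\
0&\text{otherwise.}
\end{cases} \tag{2.7}
$$
When several $\hat\tau_i$ coincide, the values $h_i(z_i)$ agree by (2.6). This common value is to be counted once, although the sum printed in APT would repeat it. Finally, set
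$$
I_t:=1+\#\{j\ge2:\hat\tau_j\le t\},\qquad Y_t^*:=h_{I_t}(X_t),
$$
and, with $\max\emptyset:=0$,
$$
\epsilon_0:=(m-1)\,m^{-\frac m{m-1}}\max\big\{(c_i-c_{i-1})z_i:\ 2\le i\le N,\ z_{i-1}<z_i\big\}.
$$

**Theorem 2.1** (Optimal exit of $N$ firms). *Assume (2.1) and (2.2), and let $x_0>0$.*

(i) *One has $x_1^*\le\dots\le x_N^*$. If $\hat x_1\le\dots\le\hat x_N$, then $x_i^*=\hat x_i$ for all $i$. The strict order $\hat x_1<\dots<\hat x_N$ holds whenever $A_i/\lambda_i$ is nondecreasing in $i$. This covers $N\le2$, and the markets with $\pi_i=\alpha\lambda_i$ and $\lambda_i$ proportional to $(N+1-i)^{-\theta}$, where $\alpha,\theta>0$.*

(ii) *Every payment process $Y$ such that*
$$
Y\le Y^*,\qquad Y<Y^*\ \text{on }[0,\hat\tau_1),\qquad Y_{\hat\tau_i}=Y^*_{\hat\tau_i}\ \text{ for }1\le i\le N \tag{2.8}
$$
*is optimal. For any $\epsilon>0$, an example is $Y_t^*-\epsilon\mathbf 1_{\{t\notin\{\hat\tau_1,\dots,\hat\tau_N\}\}}$. The process $\widehat Y^\epsilon$ satisfies (2.8) if $\epsilon\ge\epsilon_0$, and is not optimal if $\epsilon<\epsilon_0$.*

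(iii) *Under (2.8), the smallest best response of firm $i$ is $\hat\tau_i$. At that time it receives $h_i(z_i)$ per unit of market share.*

(iv) *The regulator's value is*
$$
v(x_0)=b\bar\pi_1x_0+a\ell x_0^\gamma-\sum_{i=1}^N\big(bA_iz_i+aB_iz_i^\gamma\big)\Big(\frac{x_0}{z_i}\Big)^m. \tag{2.9}
$$

The proof is given in the Appendix.

To compare (2.9) with APT, suppose that the $\hat x_i$ are ordered. Choose $k$ with $\hat x_{k-1}\le x_0<\hat x_k$, where $\hat x_0:=0$ and $\hat x_{N+1}:=\infty$. For $i<k$ we have $z_i=x_0$. Since $A_i=\lambda_i\pi_i+\tilde\lambda_i\pi_i-\tilde\lambda_{i-1}\pi_{i-1}$, these terms telescope, and
$$
v(x_0)=b\big(\bar\pi_k-\tilde\lambda_{k-1}\pi_{k-1}\big)x_0+a\ell(1-\tilde\lambda_{k-1})^\gamma x_0^\gamma-\sum_{i\ge k}\big(bA_i\hat x_i+aB_i\hat x_i^\gamma\big)\Big(\frac{x_0}{\hat x_i}\Big)^m .
$$
This is their formula (2.11).

**Remark 2.1.** The optimal payment can be taken to be a positive continuous function of current production. Let $H:=\min_{0\le j\le N}h_j$. By (2.6), $h_j(x)-h_{j-1}(x)$ has the sign of $z_j-x$. Hence $H(z_i)=h_i(z_i)$ for every $i\ge1$, and $H<h_1$ on $(0,z_1)$. So $Y_t=H(X_t)$ satisfies (2.8).

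### 2.3 The cases of two and three firms

**Two firms.** Let $N=2$ and $x_0<\hat x_2$, so that $z_1<z_2$. Under (2.7), firm 1 is offered $h_1(z_1)$ at time $\hat\tau_1$. Immediately afterwards the offer jumps to $h_2(z_1)-\epsilon$, which by (2.6) is larger when $\epsilon$ is small. The firm then prefers to wait, as Section A.4 proves. The process $Y^*$ avoids this by using $h_1$ instead of $h_2$ between the two exits.

**Three firms.** Take $\gamma=2$, $\lambda=(0.4,\,0.1,\,0.5)$ and $\pi=(1,9,10)$, with any other parameters satisfying (2.2). Then $A=(0.8,\,5,\,10.5)$ and $B=\ell\,(0.64,\,0.11,\,0.25)$, so that
$$
\hat x=\frac\kappa\ell\Big(\frac54,\ \frac{500}{11},\ 42\Big),\qquad
x^*=\frac\kappa\ell\Big(\frac54,\ \frac{775}{18},\ \frac{775}{18}\Big).
$$
Thus $\hat x_2>\hat x_3$, contrary to assertion (i) of APT, and firms 2 and 3 should exit together. The error in their Section A.3 is a convexity inequality asserted for every weight $p\in[0,1]$, which fails at $p=0$. Their value formula also fails in this example; see Remark A.1.

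## 3 Conclusion

With geometric Brownian production and power damages, the exit problem reduces to a static screening problem in $N$ thresholds. The formulas of APT for the thresholds and the value hold when those thresholds are ordered. Otherwise, neighbouring firms are pooled. In both cases, the offer made between two exits must not tempt the firms that were meant to have left already.

## A Appendix

For a stopping time $\tau$, define the production given up and the damage caused by
$$
Q(\tau):=\mathbb E\int_\tau^\infty e^{-\rho t}X_t\,dt=b\,\mathbb E[e^{-\rho\tau}X_\tau],\qquad
D(\tau):=\mathbb E\int_0^\tau e^{-\rho t}X_t^\gamma\,dt .
$$
The second expression for $Q$ follows from the strong Markov property. For $y\ge x_0$, let $T_y:=\inf\{t\ge0:X_t\ge y\}$. It is a.s. finite because $\mu>\sigma^2/2$. Note that $\hat\tau_i=T_{z_i}$.

### A.1 Reduction to hitting times

For bounded $\tau$ and $p>0$, Itô's formula gives
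$$
\mathbb E[e^{-\rho\tau}X_\tau^p]=x_0^p+\psi(p)\,\mathbb E\int_0^\tau e^{-\rho t}X_t^p\,dt. \tag{A.1}
$$
In particular, $M_t:=e^{-\rho t}X_t^m$ is a martingale. By bounded and monotone convergence, (A.1) also holds for every $\tau\le T_y$. Taking $\tau=T_y$ and $p=m$ gives $\mathbb E[e^{-\rho T_y}]=(x_0/y)^m$, and therefore
$$
Q(T_y)=b\,x_0^my^{1-m},\qquad D(T_y)=a\,(x_0^my^{\gamma-m}-x_0^\gamma). \tag{A.2}
$$

**Lemma A.1.** *If $D(\tau)<\infty$, there is $y\ge x_0$ with $Q(T_y)=Q(\tau)$ and $D(T_y)\le D(\tau)$.*

*Proof.* Write $m=\eta+(1-\eta)\gamma$ with $\eta\in(0,1)$, so that $M_t=(e^{-\rho t}X_t)^\eta(e^{-\rho t}X_t^\gamma)^{1-\eta}$. Apply Hölder's inequality and (A.1) at time $\tau\wedge n$, and let $n\to\infty$ in the integrals defining $Q$ and $D$. This gives
$$
x_0^m\le\big(Q(\tau)/b\big)^\eta\,\big(x_0^\gamma+D(\tau)/a\big)^{1-\eta}. \tag{A.3}
$$
Hence $0<Q(\tau)\le Q(0)=bx_0$, and (A.2) provides $y\ge x_0$ with $Q(T_y)=Q(\tau)$. By (A.2) again, (A.3) is an equality for $T_y$. So $D(T_y)\le D(\tau)$. ∎

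### A.2 Expected payments

Fix a payment process $Y$. The criterion (2.3) equals $\lambda_i(c_ix_0+V_i(\tau))$, where
$$
V_i(\tau):=\mathbb E[e^{-\rho\tau}Y_\tau]-\pi_iQ(\tau).
$$

**Lemma A.2.** *Any best responses satisfy $\tau_1\le\dots\le\tau_N$ a.s. and*
$$
r_i:=V_i(\tau_i)-\sum_{j>i}(\pi_j-\pi_{j-1})Q(\tau_j)\ \ge\ 0 .
$$
*Moreover,*
$$
J=b\bar\pi_1x_0-\sum_i\big(A_iQ(\tau_i)+B_iD(\tau_i)\big)-\sum_i\lambda_ir_i. \tag{A.4}
$$

*Proof.* Let $\tau':=\tau_i\wedge\tau_{i+1}$ and $\tau'':=\tau_i\vee\tau_{i+1}$. On each path, $(\tau',\tau'')$ is a permutation of $(\tau_i,\tau_{i+1})$. The optimality of $\tau_{i+1}$ therefore gives
$$
\begin{aligned}
0\ \ge\ V_{i+1}(\tau'')-V_{i+1}(\tau_{i+1})&=V_{i+1}(\tau_i)-V_{i+1}(\tau')\\
&=\big(V_i(\tau_i)-V_i(\tau')\big)+(\pi_{i+1}-\pi_i)\,\mathbb E\int_{\tau'}^{\tau_i}e^{-\rho t}X_t\,dt .
\end{aligned}
$$
Both terms on the last line are nonnegative. So the integral vanishes, and $\tau_i=\tau'\le\tau_{i+1}$ a.s.

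Firm $N$ may stay for ever, so $r_N\ge V_N(\infty)=0$. Firm $i$ may imitate firm $i+1$, so
$$
V_i(\tau_i)\ge V_i(\tau_{i+1})=V_{i+1}(\tau_{i+1})+(\pi_{i+1}-\pi_i)Q(\tau_{i+1}).
$$
This says that $r_i\ge r_{i+1}$, so all the $r_i$ are nonnegative.

It remains to compute the three parts of (2.4). The profits are $\sum_i\lambda_i\pi_i(bx_0-Q(\tau_i))$. The payments are
$$
\sum_i\lambda_i\big(V_i(\tau_i)+\pi_iQ(\tau_i)\big)=\sum_i\lambda_ir_i+\sum_i(A_i-\lambda_i\pi_i)Q(\tau_i).
$$
At any time the active firms form a set $\{k,\dots,N\}$, possibly empty, and $\ell(1-\tilde\lambda_{k-1})^\gamma=\sum_{i\ge k}B_i$. So the damages are $\sum_iB_iD(\tau_i)$. ∎

### A.3 Proof of Theorem 2.1

**Step 1: the order of the thresholds.** The ratios $A_i^*/B_i$ are the successive slopes of $\Gamma$, so they are nondecreasing. If the $A_i/B_i$ are nondecreasing, the polygon through the given points is already convex, and $A_i^*=A_i$.

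The number $B_i/\lambda_i$ is the slope of the chord of $u\mapsto\ell u^\gamma$ over $[1-\tilde\lambda_i,1-\tilde\lambda_{i-1}]$, so it decreases strictly in $i$. Hence $\hat x_i$ increases strictly whenever
$$
A_i/\lambda_i=2\pi_i+\tilde\lambda_{i-1}(\pi_i-\pi_{i-1})/\lambda_i
$$
is nondecreasing. This is clear for $N\le2$. For the power law markets, the last term equals $\alpha\tilde\lambda_{i-1}\big(1-(\frac{N+1-i}{N+2-i})^\theta\big)$, which increases in $i$. This proves (i).

**Step 2: the upper bound.** Put $\phi_i(y):=A_iQ(T_y)+B_iD(T_y)$ for $y\ge x_0$. Consider any payment process and best responses with $J>-\infty$, so that every $D(\tau_i)$ is finite. Lemma A.1 associates a level $y_i$ with each $\tau_i$. Since $Q(\tau_i)$ is nonincreasing in $i$, we have $x_0\le y_1\le\dots\le y_N$. By (A.4),
$$
J\le b\bar\pi_1x_0-\sum_i\phi_i(y_i)-\sum_i\lambda_ir_i .
$$
Define $\phi_i^*$ like $\phi_i$, with $A_i^*$ in place of $A_i$. By (A.2),
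$$
(\phi_i^*)'(y)=a(\gamma-m)B_i\,(x_0/y)^m\,\big(y^{\gamma-1}-(x_i^*)^{\gamma-1}\big),
$$
so $z_i$ is the unique minimiser of $\phi_i^*$ on $[x_0,\infty)$.

In the ordered case, $\phi_i=\phi_i^*$. In general, let $R_k:=\sum_{j\le k}(A_j-A_j^*)\ge0$. Since $R_0=R_N=0$, summation by parts gives
$$
\sum_i\phi_i(y_i)=\sum_i\phi_i^*(y_i)+\sum_{k=1}^{N-1}R_k\big(Q(T_{y_k})-Q(T_{y_{k+1}})\big).
$$
The last sum is nonnegative. It vanishes at $y=z$, because $R_k>0$ implies that $\Gamma$ has no corner at $s_k$, and so $z_k=z_{k+1}$. Consequently
$$
J\le b\bar\pi_1x_0-\sum_i\phi_i(z_i), \tag{A.5}
$$
and equality requires $y_i=z_i$ and $r_i=0$ for all $i$. By (A.2) and $\sum_iB_i=\ell$, the right side of (A.5) is the right side of (2.9).

**Step 3: the bound is attained.** By definition,
$$
Y_t^*=c_1X_t+\sum_{j\ge2}(c_j-c_{j-1})\big(X_t\mathbf 1_{\{t\ge\hat\tau_j\}}+z_j^{1-m}X_t^m\mathbf 1_{\{t<\hat\tau_j\}}\big).
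$$
Let $\tau$ be any stopping time. As $M$ is bounded up to $\hat\tau_j$, optional sampling gives
$$
z_j^{1-m}\,\mathbb E[M_\tau\mathbf 1_{\{\tau<\hat\tau_j\}}]=z_j^{1-m}\,\mathbb E[M_{\hat\tau_j}\mathbf 1_{\{\tau<\hat\tau_j\}}]=\mathbb E[e^{-\rho\hat\tau_j}X_{\hat\tau_j}\mathbf 1_{\{\tau<\hat\tau_j\}}].
$$
It follows that
$$
\mathbb E[e^{-\rho\tau}Y_\tau^*]=\pi_1Q(\tau)+\sum_{j\ge2}(\pi_j-\pi_{j-1})Q(\tau\vee\hat\tau_j)=\mathbb E\int_\tau^\infty e^{-\rho t}\pi_{I_t}X_t\,dt .
$$
Now let $Y$ satisfy (2.8). We have $\pi_{I_t}\le\pi_i$ before $\hat\tau_i$, and $\pi_{I_t}\ge\pi_i$ from $\hat\tau_i$ on. Hence, for $\tau\in\mathcal T$,
$$
V_i(\tau)\le\mathbb E\int_\tau^\infty e^{-\rho t}(\pi_{I_t}-\pi_i)X_t\,dt\le\mathbb E\int_{\hat\tau_i}^\infty e^{-\rho t}(\pi_{I_t}-\pi_i)X_t\,dt=\sum_{j>i}(\pi_j-\pi_{j-1})Q(\hat\tau_j),
$$
with equalities for $\tau=\hat\tau_i$. Suppose that $\mathbb P(\tau<\hat\tau_i)>0$. For $i=1$, the first inequality is then strict by (2.8). For $i\ge2$, the second is strict, since $\pi_{I_t}<\pi_i$ before $\hat\tau_i$.

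So $\hat\tau_i$ is the smallest best response, and $r_i=0$. The payment is $Y^*_{\hat\tau_i}=h_i(z_i)$, by (2.6) in case of ties. By (A.4), equality holds in (A.5). This proves (iii), (iv) and the optimality of every process satisfying (2.8). Only the assertion about $\widehat Y^\epsilon$ remains.

### A.4 Proof of the condition on the penalty

By (2.6), the maximum of $h_i-h_{i-1}$ on $(0,\infty)$ is attained at $m^{-1/(m-1)}z_i<z_i$, and equals
$$
(m-1)\,m^{-m/(m-1)}(c_i-c_{i-1})z_i .
$$
If $\epsilon\ge\epsilon_0$, we thus have $\widehat Y_t^\epsilon\le h_{i-1}(X_t)=Y_t^*$ on each nonempty interval $(\hat\tau_{i-1},\hat\tau_i)$ with $i\ge2$. The rest of (2.8) is immediate from (2.7).

If $\epsilon<\epsilon_0$, we can choose $i\ge2$ with $z_{i-1}<z_i$, and $y\in(0,z_i)$ with $y\ne z_{i-1}$, such that $h_i(y)-\epsilon>h_{i-1}(y)$. Let
$$
\tau:=\inf\big\{t\ge\hat\tau_{i-1}:X_t\in\{y,z_i\}\big\}.
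$$
Then $\hat\tau_{i-1}<\tau\le\hat\tau_i$ and $\widehat Y_\tau^\epsilon\ge h_{i-1}(X_\tau)$. The last inequality is strict on $\{X_\tau=y\}$, an event of positive probability. Therefore
$$
V_{i-1}(\tau)>d_{i-1}\mathbb E[M_\tau]=d_{i-1}x_0^m=V_{i-1}(\hat\tau_{i-1}),
$$
and $\hat\tau_{i-1}$ is not a best response. If $\widehat Y^\epsilon$ were optimal with some other best responses, the equality conditions of (A.5) would give
$$
\max_{\mathcal T}V_{i-1}=\sum_{j\ge i}(\pi_j-\pi_{j-1})Q(T_{z_j})=d_{i-1}x_0^m,
$$
which contradicts the previous display. The proof of Theorem 2.1 is complete. ∎

**Remark A.1.** For $x_0<\min_i\hat x_i$, formula (2.11) of APT equals $b\bar\pi_1x_0-\sum_i\phi_i(\hat x_i)$, and $\hat x_i$ is the unique minimiser of $\phi_i$. If the $\hat x_i$ are not nondecreasing, then $z\ne\hat x$, so that formula is strictly larger than $v(x_0)$.
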